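# SharedCapsAndRuns: Faster Algorithm Configuration from an Infinite Pool by Reusing Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm configuration procedure looks for parameter settings that make a solver fast on a distribution of inputs. For an infinite pool of settings, ImpatientCapsAndRuns discards weak configurations cheaply, but its guarantee charges order $1/\varepsilon^2$ runs to every configuration that remains. We introduce SharedCapsAndRuns, which learns from common instances which configurations predict one another. It pays order $1/\varepsilon$ per remaining configuration, and order $1/\varepsilon^2$ only per distinct behavior. Its bound needs no structural assumption, is never worse than that of ImpatientCapsAndRuns up to logarithmic factors, and no longer depends on the runtimes of inferior configurations. It can be smaller by a factor of $1/\varepsilon$ than any guarantee based on the individual runtime distributions. Lower bounds show that both charges are necessary.

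## 1 Introduction

The speed of a SAT or MIP solver depends heavily on its parameters, and the best choice depends on the inputs. *Algorithm configuration* is the task of finding a good joint setting, or *configuration*, by experiment. A procedure samples configurations and instances, performs runs with timeouts of its choice, and pays for the solver time it uses.

Kleinberg et al. [1] gave the first procedure with a runtime guarantee, Structured Procrastination. It was followed by LeapsAndBounds [2], CapsAndRuns (CAR) [3] and Structured Procrastination with Confidence (SPC) [4]. ImpatientCapsAndRuns (ICAR), due to Weisz et al. [5], is designed for infinite pools. It competes with the best $\gamma$-fraction of the pool up to a factor $1+\varepsilon$, capping a $\delta$-fraction of the runs. If $x$ is the optimal capped runtime and $f$ is the fraction of configurations that survive a quick precheck, its leading term is $xf/(\varepsilon^2\delta\gamma)$. This matches the worst-case lower bound.

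All of these guarantees depend only on the runtime distribution of each configuration separately. They cannot tell a pool of unrelated configurations from one in which many configurations are fast and slow on the same instances. The second situation is to be expected when all configurations come from one solver, and heuristic methods have long compared candidates on common instances [6, 7].

We present SharedCapsAndRuns (SCAR), whose total work is

$$\tilde O\left(\frac{x}{\gamma}+\frac{xf}{\varepsilon\delta\gamma}+\frac{xD}{\varepsilon^2\delta}\right).$$

Here $D$, the *diversity* of the pool, is an average over resolutions of the number of distinct behaviors among the competitive configurations. The procedure does not need to know it. We always have $D\le f/\gamma$, and $D=o(1/\gamma)$ on every fixed problem whose optimal runtime stays bounded away from zero. Bounded pseudodimension and smoothness give polynomial savings, and a more general form of the theorem covers low rank. We also prove that the displayed bound is optimal, up to logarithmic factors, for every prescribed growth of the number of behaviors.

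Several ideas come from earlier work. The screening phase combines the quantile estimator of CAR with the precheck of ICAR. The main estimator is a multilevel Monte Carlo estimator [8, 9], closest to Heinrich's method for integrals that depend smoothly on a known parameter, and it is organized like Dudley's chaining [10]. In our setting the levels must be learned from runs that we pay for. Common random numbers are standard in ranking and selection [11]. The closest bandit result is that of Saad et al. [12], who eliminate an arm quickly when a correlated *better* arm exists; our savings also apply when equally bad configurations resemble only one another. A separation between shared and independent inputs for heavy-tailed model selection appears in [13].

Less closely related, AC-Band [14] and utilitarian configuration [15] treat large pools under different objectives. Learning-theoretic work starting with [16] bounds the number of instances needed for a known class of algorithms, whereas we bound solver time without knowing the class.

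Section 2 gives the model, and Section 3 the algorithm and its guarantee. Section 4 contains examples and lower bounds. The proofs are in the appendices.

## 2 The Model

We use the model of [5]. A problem is a triple $(\Pi,\Gamma,R)$, where $\Pi$ is a distribution over configurations, $\Gamma$ is a distribution over instances, and $R(i,j)\in(0,\infty]$ is the jointly measurable runtime of configuration $i$ on instance $j$. Any random seed is part of the instance.

A procedure may sample from $\Pi$ and $\Gamma$ and run any sampled configuration on any sampled instance. Runs may be stopped, resumed or executed in parallel. They are the only source of information about the sampled objects. The *work* is the total time of all runs, and the output is one of the sampled configurations.

Let $S_i(t)=\Pr_{j\sim\Gamma}(R(i,j)>t)$, and define

$$R_\tau(i)=\mathbb E_{j}\min\{R(i,j),\tau\}=\int_0^\tau S_i(t)\,dt,\qquad t_q(i)=\inf\{t:S_i(t)\le q\},\qquad R^q(i)=R_{t_q(i)}(i).$$

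Write $F_q(z)=\Pr_{i\sim\Pi}(R^q(i)\le z)$. The benchmark is

$$x=\mathrm{OPT}^\gamma_{\delta/2}=\inf\{z:F_{\delta/2}(z)\ge\gamma\},$$

which we take to be finite. By right-continuity, $F_{\delta/2}(x)\ge\gamma$.

**Definition 1** ([5]). *A configuration $i$ is $(\varepsilon,\delta,\gamma)$-optimal if $R^\delta(i)\le(1+\varepsilon)x$.*

Throughout, $\varepsilon\in(0,1/2]$, $\delta\in(0,1/4]$ and $\gamma\in(0,1)$, and $\zeta\in(0,1/2]$ is the failure probability. These ranges contain those of [5]. The notation $\tilde O$ hides powers of $\log(1/(\varepsilon\delta\gamma\zeta))$.

## 3 The Algorithm

CAR finds a cap for each configuration and then races the capped means. ICAR introduces configurations in $K$ batches and prechecks each batch against the best runtime seen so far. With $\gamma_k=2^k\gamma$ and $x_k=\mathrm{OPT}^{\gamma_k}_{\delta/2}$, Theorem 1 of [5] bounds its work by

$$\tilde O\left(\frac{xF_{0.35}(38x)}{\varepsilon^2\delta\gamma}+\sum_{k=0}^{K-2}\frac{x_k}{\gamma_k}\left(1+\frac{F_{0.35}(38x_{k+1})}{\delta}\right)+\frac{x_{K-1}}{\delta\gamma_{K-1}}\right),\tag{1}$$

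where we have dropped an additive $4\zeta/K$ from each $F$. The first term arises because every surviving mean is estimated from that configuration's own runs.

SCAR first runs the survivors on a small common sample. At each of several resolutions it selects *pivots*, whose runtimes predict those of all the others. The few coarse pivots are then run on many instances, and the many fine pivots on few. The following definition measures how many pivots are needed.

For a time scale $y>0$, the *profile* of configuration $i$ is its normalized capped runtime

$$\phi_i^y(j)=\min\{1,\ \delta R(i,j)/(2y)\}.$$

Since $R_\theta(i)\le R^\delta(i)+\delta\theta$ for every $\theta$, taking $\theta=2y/\delta$ shows that

$$R^\delta(i)\le y\quad\Longrightarrow\quad\mathbb E_\Gamma(\phi_i^y)^2\le\mathbb E_\Gamma\,\phi_i^y\le3\delta/2.\tag{2}$$

An *$r$-flat* is an affine space of measurable real functions of the instance, of dimension at most $r$. The main case is $r=0$, where a flat is a single function.

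**Definition 2** (diversity). *For $a\in(0,1]$ and $y>0$, call $i$ a contender if $R^\delta(i)\le\min\{y,(1+2a)x\}$. A $\rho$-cover consists of $k\ge0$ $r$-flats and a measurable exceptional set $\mathcal U$ of configurations. For each contender $i\notin\mathcal U$, one of the flats must contain a $[0,1]$-valued function $v$ with $\mathbb E_\Gamma(\phi_i^y-v)^2\le\rho\delta$. The cost of the cover is $(r+1)k+\Pi(\mathcal U)/\gamma$. Let $N_r(a,y,\rho)$ be the infimum of this cost, and set*

$$D_r(a)=\sup_{0<y\le8x}\ \frac{y}{8x}\int_0^1N_r(a,y,\rho)\,d\rho,\qquad D_r=D_r(1).$$

The function $D_r(a)$ is nondecreasing in $a$, and

$$1\le D_r(a)\le F_\delta((1+2a)x)/\gamma.\tag{3}$$

For the upper bound, make every contender exceptional. For the lower bound, note that at $y=8x$ the contenders have mass at least $\gamma$.

We can now state the main result. The procedure is given in Algorithms 1–3.

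**Theorem 1.** *For every problem and every integer $r\ge0$, with probability at least $1-\zeta$, SCAR returns an $(\varepsilon,\delta,\gamma)$-optimal configuration with total work*

$$\tilde O\left(\frac x\gamma+\sup_{\delta\le q\le1/4}\frac{xF_q(8x)}{q\gamma}+\sup_{\varepsilon\le a\le1}\left\{\frac{x\sqrt{r+1}\,F_\delta((1+2a)x)}{a\delta\gamma}+\frac{xD_r(a)}{a^2\delta}\right\}\right).\tag{4}$$

*In particular, with $f=F_{1/4}(8x)$, the work is*

$$\tilde O\left(\frac x\gamma+\frac{xf\sqrt{r+1}}{\varepsilon\delta\gamma}+\frac{xD_r}{\varepsilon^2\delta}\right).\tag{5}$$

*The hidden factor is $O(\lambda^3(\lambda+\log(1/\gamma)))$, where $\lambda=\log(1/(\varepsilon\delta\zeta))$.*

---

**Global constants.** $n=\lceil\log(10/\zeta)/\gamma\rceil$ and $\ell=C\log(n/(\varepsilon\delta\zeta))$, where $C$ is a sufficiently large absolute constant.

**Algorithm 1: SharedCapsAndRuns**

1. Sample $n$ configurations. Call Screen to obtain a set $A$, a scale $T$ and caps $(\tau_i)_{i\in A}$.
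2. For $a=1,\frac12,\frac14,\dots$, as long as $a\ge\varepsilon$:
   - obtain estimates $(\hat\mu_i)_{i\in A}$ from SharedEst$(A,a)$;
   - keep in $A$ only those $i$ with $\hat\mu_i\le\min_{i'\in A}\hat\mu_{i'}+aT/16$.
3. Return a configuration with the smallest estimate in the last round.

**Algorithm 2: Screen**

Let $\mathcal Q=\{\delta,2\delta,4\delta,\dots\}\cap(0,1/4]$. For each $q\in\mathcal Q$, sample $b_q=\lceil\ell/q\rceil$ instances, once and for all.

*Test $(q,y)$* runs a configuration on these $b_q$ instances in parallel until at most a $3q/4$ fraction is unfinished. It is aborted, and fails, if this needs more than $b_qy$ work. A configuration *passes level $y$* if it passes test $(q,y)$ for all $q\in\mathcal Q$. The tests are made in decreasing order of $q$ and stop at the first failure.

1. Run all $n$ configurations on $\lceil\ell\rceil$ further instances, all in parallel, until one run finishes. Let $y$ be its runtime, rounded down to an integer power of two.
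2. While no configuration passes level $y$, double $y$.
3. Let $A$ be the set of configurations passing level $2y$, and let $T=3y$. For $i\in A$, let $\tau_i$ be the time its runs had reached when its test with $q=\delta$ ended.

**Algorithm 3: SharedEst$(A,a)$**

All runs use the timeout $\theta=2T/\delta$, so a run reveals a value of $\phi_i:=\phi_i^T$. Let

$$L=\max\left\{1,\left\lceil\log_2\frac1{a\sqrt{r+1}}\right\rceil\right\},\qquad s=\begin{cases}1&r=0,\\(r+1)(L+1)&r\ge1.\end{cases}$$

1. If $L\ge2$, run all of $A$ on a common *pilot sample* of $m_0=\lceil s\ell2^L/\delta\rceil$ fresh instances. Write $\hat{\mathbb E}_0$ for the average over this sample.
2. Set $P_0=\emptyset$ and $P_L=A$. For $i\in A$, set $g_{i,0}=0$ and $g_{i,L}=\phi_i$.
3. For $l=1,\dots,L-1$, start with $P_l=\emptyset$ and consider each $i\in A$ in turn:
   - if some linear combination $h$ of at most $s$ functions from $\{\phi_p:p\in P_l\}$ has $\hat{\mathbb E}_0(\phi_i-h)^2\le2^{-l}\delta$, let $g_{i,l}$ be $h$ clipped to $[0,1]$;
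   - otherwise add $i$ to $P_l$ and let $g_{i,l}=\phi_i$.
4. For $l=1,\dots,L$, run all of $P_l\cup P_{l-1}$ on a common sample of $m_l=\lceil L\ell2^{-l}/(a^2\delta)\rceil$ fresh instances. Write $\hat{\mathbb E}_l$ for the average over this sample.
5. For $i\in A$, return
$$\hat\mu_i=\theta\sum_{l=1}^L\hat{\mathbb E}_l\big[\min\{g_{i,l},\tau_i/\theta\}-\min\{g_{i,l-1},\tau_i/\theta\}\big].$$

---

**Discussion.** *(i)* With $r=0$, bound (5) is at most (1), up to logarithms, for every problem and every $K$. Indeed, $f\le F_{0.35}(38x)$ and $D_0\le f/\gamma$. Also, $x/\gamma$ is at most the $k=0$ term of (1), or its last term when $K=1$.

*(ii)* The values $x_k$ for $k\ge1$ no longer appear, so we need no assumption that they are moderate. Suppose a $\gamma$-fraction of the pool is good and the rest never terminates. Then (1) is infinite for $K\ge2$ and at least $x/(\delta\gamma)$ for $K=1$, whereas (5) is $\tilde O(x/\gamma+x/(\varepsilon^2\delta))$.

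*(iii)* Bound (4) also adapts to gaps: accuracy $a$ is paid for only by configurations within a factor $1+2a$ of the benchmark. It does not contain every refinement in the problem-dependent bounds of CAR and SPC, such as adaptation to small ranges. Sharing time with CAR, ICAR or any other procedure that stops with the same guarantee gives the smaller of the two bounds, at twice the work and twice the failure probability.

*(iv)* The user need not choose $r$. For $r'\ge r$ we have $D_{r'}(a)\le\frac{r'+1}{r+1}D_r(a)$, and by (3) values $r\ge\varepsilon^{-2}$ give no advantage over $r=0$. We can therefore share time and failure probability among the $O(\log(1/\varepsilon))$ copies with $r=0,1,2,4,\dots$ and return the first answer. This achieves the minimum of (4) over $r$.

*(v)* As in [5], only solver time is counted. For $r=0$, the remaining computation is polynomial in the number of runs. For $r\ge1$, Step 3 of SharedEst is a sparse regression and may be expensive. In the exact low-rank case of Section 4 it is ordinary least squares.

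**Insights into the algorithm and proof sketch.** Screen approaches the optimal runtime from below, so its levels never exceed a constant multiple of $x$. This removes the $x_k$.

For SharedEst, take $r=0$ and ignore logarithms. The sum in Step 5 telescopes, so the estimate is unbiased for any choice of predictors. Its $l$th term has variance $O(2^{-l}\delta)$ and needs about $2^{-l}/(a^2\delta)$ instances, on which only pivots are run. Summing over $l$ gives the integral in Definition 2.

Two costs are paid by every survivor. Learning similarities down to resolution $\rho$ takes $1/(\rho\delta)$ runs, and estimating the part that remains unexplained takes $\rho/(a^2\delta)$ runs. They balance at $\rho=a$, which gives $1/(a\delta)$ runs per survivor.

## 4 Examples and Lower Bounds

The diversity is small in several natural situations. SCAR sees neither parameter values nor instance features in any of them.

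**Proposition 2.**

*(a) Fix any problem and any $\delta$ for which $\lim_{\gamma\to0}\mathrm{OPT}^\gamma_{\delta/2}\in(0,\infty)$. Then $\gamma D_0\to0$ as $\gamma\to0$. Hence, for each $\varepsilon$, the work is $\tilde O(x/(\varepsilon\delta\gamma))$ for all sufficiently small $\gamma$.*

*(b) If the functions $R(i,\cdot)$ have pseudodimension at most $d$, where $d\ge1$, then $D_0=\tilde O(\delta^{-1}(f/\gamma)^{1-1/d})$.*

*(c) Suppose that configurations lie in $[0,1]^d$ with $d\ge2$, and that each $\log R(\cdot,j)$ is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge1$. Then $D_0=\tilde O(\Lambda^2(f/\gamma)^{1-2/d})$.*

*(d) Suppose that the functions $R(i,\cdot)$ span a space of dimension $r$ and that $R(i,j)\le2R^\delta(i)/\delta$ for all $i,j$. Then $D_r\le r+1$. The same holds, with no bound on runtimes, if $R(i,j)$ depends on $j$ only through one of $r$ hidden types.*

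In (a), the threshold on $\gamma$ depends on the problem and on $\varepsilon$, and it can be very small. The factor hidden in Theorem 1 is linear in $\log(1/\gamma)$, a dependence that ICAR also incurs through its confidence intervals.

We say that a procedure *needs work $W$* on a problem if its probability of returning an $(\varepsilon,\delta,\gamma)$-optimal configuration within work $W$ is at most $3/5$. The lower bounds hold even if the procedure knows the triple $(\Pi,\Gamma,R)$.

**Theorem 3.** *Let $\varepsilon\le1/20$, $x>0$ and $f\in[2\gamma,1]$. Let $\psi:(0,1]\to[2,f/\gamma]$ be any nonincreasing function. Consider the problems with benchmark $x$, with $F_{1/4}(8x)\le f$, and with $N_0(1,y,\rho)\le\psi(\rho)$ for all $y\le8x$ and $\rho\le1$. On one of them, every procedure needs work*

$$\Omega\left(\frac x\gamma+\frac{xf}{\varepsilon\delta\gamma}+\frac{x}{\varepsilon^2\delta\log(1/\varepsilon)}\int_0^1\psi(\rho)\,d\rho\right).$$

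By (5), SCAR with $r=0$ is therefore minimax optimal, up to logarithms, on all these classes at once. The choice $f=1$, $\psi=1/\gamma$ recovers the known worst-case rate.

**Theorem 4.** *Let $\gamma\le\varepsilon\le1/20$, with $1/\gamma$ an integer. There are two problems with the same configurations, in which each configuration has the same runtime distribution, such that the following hold.*

*(a) On the first, every procedure needs work $\Omega(x/(\varepsilon^2\delta\gamma))$.*

*(b) On the second, SCAR with $r=0$ uses work $\tilde O(x/(\varepsilon\delta\gamma))$. Every procedure that never runs two configurations on the same instance still needs $\Omega(x/(\varepsilon^2\delta\gamma))$.*

A guarantee expressed through the individual runtime distributions takes the same value on both problems. Thus no refinement of the earlier bounds by gaps, variances or quantiles can imply Theorem 1.

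## 5 Conclusions

The cost of order $1/\varepsilon^2$ in algorithm configuration is governed by the number of distinct behaviors in the pool. Each additional competitive configuration costs only order $1/\varepsilon$. SCAR achieves this without prior knowledge of the pool, and both charges are necessary.

We have not optimized constants or logarithmic factors, and we report no experiments. Our lower bounds concern $r=0$; we do not claim that the factor $\sqrt{r+1}$ is optimal.

# A Proof of Theorem 1

Lemma 5 analyzes Screen. The next three lemmas concern one call of SharedEst. Lemma 6 shows that the predictors remain accurate outside the pilot sample, Lemma 7 bounds the number of pivots, and Lemma 8 gives the accuracy and cost of the estimates. We then sum over the rounds. The tail bounds (T1)–(T3) are stated in Appendix D.

## A.1 Formal Proof

Let $n_q$ be the number of sampled configurations with $R^q(i)\le8x$.

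**Lemma 5.** *With probability at least $1-3\zeta/10$, Screen terminates and:*

*(a) $T\le8x$, and $T/3$ is an integer power of two;*

*(b) every $i\in A$ satisfies $R^\delta(i)\le R_{\tau_i}(i)\le T$ and $\tau_i\le2T/\delta$;*

*(c) some $i\in A$ satisfies $R_{\tau_i}(i)\le x$;*

*(d) its work is $O\big(x\ell(n+\sum_{q\in\mathcal Q}n_q/q)\big)$.*

*Proof.* We use three events, each failing with probability at most $\zeta/10$.

First, some sampled configuration $i^*$ has $R^{\delta/2}(i^*)\le x$. This fails with probability at most $(1-\gamma)^n$.

Second, one of the runs of $i^*$ in Step 1 has runtime at most $t_{1/2}(i^*)$. This fails with probability at most $2^{-\ell}$. Since $t_{1/2}(i^*)\le2R^{1/2}(i^*)\le2x$, Step 1 then costs $O(n\ell x)$ and the initial level is at most $2x$.

Third, let $\hat S_{i,q}$ be the empirical survival function of $i$ on the $b_q$ instances. For all sampled $i$, all $q\in\mathcal Q$ and all $t$,

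$$\Big|\sqrt{\hat S_{i,q}(t)}-\sqrt{S_i(t)}\Big|\le\sqrt q/10.\tag{6}$$

For large $C$ this follows from (T1) and a union bound, since the sets $\{j:R(i,j)>t\}$ have at most $2b_q+1$ traces on $2b_q$ points.

Assume all three events. Put

$$\tau_{i,q}=\inf\{t:\hat S_{i,q}(t)\le3q/4\},\qquad z_{i,q}=\int_0^{\tau_{i,q}}\hat S_{i,q}(t)\,dt.$$

Test $(q,y)$ passes exactly when $z_{i,q}\le y$. Since $\sqrt{1/2}+0.1\le\sqrt{3/4}\le0.9$, inequality (6) gives $t_q(i)\le\tau_{i,q}\le t_{q/2}(i)$. For $t<\tau_{i,q}$, the right side of (6) is at most $\frac18\sqrt{\hat S_{i,q}(t)}$. Squaring and integrating yields

$$\tfrac34z_{i,q}\le R_{\tau_{i,q}}(i)\le\tfrac43z_{i,q}.\tag{7}$$

Hence $z_{i^*,q}\le\frac43R^{q/2}(i^*)\le\frac43x$ for all $q\in\mathcal Q$, and $i^*$ passes every level of at least $\frac43x$. Step 2 therefore ends with $y\le\frac83x$, which proves (a).

For $i\in A$, (7) gives $R^\delta(i)\le R_{\tau_i}(i)\le\frac83y\le T$. Also, $S_i>\delta/2$ on $[0,\tau_i)$, so $\tau_i\delta/2\le T$. This proves (b).

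If $2y\ge\frac43x$, then $i^*\in A$ and $R_{\tau_{i^*}}(i^*)\le x$. Otherwise, a configuration $i$ that passed level $y$ belongs to $A$ and has $R_{\tau_i}(i)\le\frac43y<x$. This proves (c).

The levels used sum to at most $4y=O(x)$. The first test has $q>1/8$ and uses $O(\ell)$ instances. Any later test, with parameter $q/2$, is made only after the test with parameter $q$ has been passed. By (7), such a configuration has $R^q(i)\le\frac83y\le8x$, so there are at most $n_q$ of them. This proves (d). ∎

For the next three lemmas, fix a call of SharedEst and condition on everything before it. Assume that its input satisfies Lemma 5(b), so that $\mathbb E\phi_i\le3\delta/2$ by (2). Expectations are over $\Gamma$.

Call an event *likely* if its conditional probability is at least $1-\varepsilon\zeta/6$. For large $C$, an intersection of $O(nL)$ events, each failing with probability $e^{-\Omega(\ell)}$, is likely. The definition of $L$ gives

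$$a/2\le2^{-L}\le a\sqrt{r+1},\qquad\text{and}\qquad2^L\le\frac2{a\sqrt{r+1}}\ \text{ if }L\ge2.\tag{8}$$

**Lemma 6.** *It is likely that $\mathbb E(\phi_i-g_{i,l})^2\le3\cdot2^{-l}\delta$ for all $i\in A$ and $0\le l\le L$.*

*Proof.* The case $l=0$ follows from (2), and the cases $l=L$ and $i\in P_l$ are trivial. So assume $L\ge2$.

Consider all sets $\{j:|\phi_i(j)-h(j)|>t\}$, where $i\in A$, $t\ge0$, and $h$ is a linear combination of at most $s$ profiles from $A$. Once the $s+1$ configurations are fixed, such a set is the preimage of a union of two halfspaces in $\mathbb R^{s+1}$. By Sauer's lemma, the class has at most $n^{s+1}(2m_0+1)^{2(s+2)}$ traces on $2m_0$ points.

Since $L\ge2$ implies $r+1\le\varepsilon^{-2}$, the logarithm of this number is $O(s\log(n\ell/(\varepsilon\delta)))$. Recall that $m_0\ge s\ell2^L/\delta$. For large $C$, (T1) therefore makes it likely that every set $B$ in the class satisfies

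$$\Gamma(B)\le2\,\hat{\mathbb E}_0\mathbf 1_B+2^{-L}\delta.$$

Integrating against $2t\,dt$ over $[0,1]$ gives

$$\mathbb E\min\{(\phi_i-h)^2,1\}\le2\,\hat{\mathbb E}_0(\phi_i-h)^2+2^{-L}\delta.$$

For the $h$ chosen in Step 3, the right side is at most $3\cdot2^{-l}\delta$. Finally, clipping ensures $(\phi_i-g_{i,l})^2\le\min\{(\phi_i-h)^2,1\}$. ∎

The case $r\ge1$ of the next lemma uses a determinant argument familiar from greedy reduced bases [17].

**Lemma 7.** *For each $1\le l<L$, fix $k_l$ $r$-flats before the call. Suppose that all but $u_l$ of the configurations $i\in A$ have a $[0,1]$-valued function $v_{i,l}$ in one of these flats with $\mathbb E(\phi_i-v_{i,l})^2\le2^{-l}\delta/32$. Then it is likely that, for all these $l$,*

$$|P_l|\le(L+1)(r+1)k_l+u_l.$$

*Proof.* By (T2), it is likely that $\hat{\mathbb E}_0\phi_i^2\le3\delta$ for all $i\in A$, and that

$$\hat{\mathbb E}_0(\phi_i-v_{i,l})^2\le2^{-l}\delta/16$$

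whenever $v_{i,l}$ is defined. Assume this. Fix $l$, write $\rho=2^{-l}$, and use the inner product $\langle g,h\rangle=\hat{\mathbb E}_0\,gh$. Assign each nonexceptional configuration to a flat containing its $v_{i,l}$. It suffices to show that at most $s$ pivots are assigned to any one flat.

If $r=0$, two profiles assigned to the same flat have squared distance at most $\rho\delta/4$. Once one of them is a pivot, the other cannot become one.

Let $r\ge1$ and $d=r+1$. Suppose that $s=d(L+1)$ pivots are assigned to one flat, and let $G$ be their Gram matrix. Each was added because its squared distance from the span of the earlier ones exceeded $\rho\delta$. Hence $\det G>(\rho\delta)^s$.

On the other hand, the $d$ largest eigenvalues of $G$ sum to at most $\operatorname{tr}G\le3s\delta$. The flat lies in a linear space of dimension at most $d$. By the Eckart–Young theorem, the other $s-d\ge s/2$ eigenvalues therefore sum to at most $s\rho\delta/16$. The AM–GM inequality gives

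$$\det G\le\big(3(L+1)\delta\big)^d(\rho\delta/8)^{s-d}.$$

Comparing the two bounds and taking $d$th roots, we get $8^L<3(L+1)/\rho\le3(L+1)2^{L-1}$. This is false for every $L\ge1$. ∎

**Lemma 8.** *With conditional probability at least $1-\varepsilon\zeta/3$, we have $|\hat\mu_i-R_{\tau_i}(i)|\le aT/32$ for all $i\in A$, and the work of the call is*

$$O\left(\frac{TL\ell}{\delta}\left[\frac{\sqrt{r+1}\,|A|}{a}+\frac1{a^2}\sum_{l=1}^{L-1}2^{-l}|P_l|\right]\right).\tag{9}$$

*For $a=1$, the work is $O(T\ell|A|/\delta)$.*

*Proof.* Condition also on a pilot sample for which the conclusion of Lemma 6 holds. Put

$$\Delta_{i,l}=\min\{g_{i,l},\tau_i/\theta\}-\min\{g_{i,l-1},\tau_i/\theta\}.$$

This function can be evaluated from the runs of $P_l\cup P_{l-1}$. Since $\tau_i\le\theta$, telescoping gives

$$\theta\sum_{l=1}^L\mathbb E\Delta_{i,l}=\theta\,\mathbb E\min\{\phi_i,\tau_i/\theta\}=R_{\tau_i}(i).$$

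Moreover, $|\Delta_{i,l}|\le1$ and

$$\mathbb E\Delta_{i,l}^2\le2\,\mathbb E(g_{i,l}-\phi_i)^2+2\,\mathbb E(\phi_i-g_{i,l-1})^2\le18\cdot2^{-l}\delta.$$

Thus $(\hat\mu_i-R_{\tau_i}(i))/\theta$ is a sum of independent centered variables, one for each instance in Step 4. Their total variance is at most

$$\sum_{l=1}^L\frac{18\cdot2^{-l}\delta}{m_l}\le\frac{18a^2\delta^2}{\ell}.$$

By (8), each has absolute value at most $2/m_L\le4a\delta/\ell$. By (T3), the sum exceeds $a\delta/64$ in absolute value with probability $e^{-\Omega(\ell)}$. This is the claimed accuracy, because $\theta a\delta/64=aT/32$.

Every sample used has size $m\ge\ell/(2\delta)$. By (2) and (T2), running one configuration on it costs at most $3\delta\theta m=6Tm$, except with probability $e^{-\Omega(\ell)}$. For the pilot sample we apply this before conditioning. All these accuracy and cost failures together have probability at most $\varepsilon\zeta/6$, and Lemma 6 accounts for another $\varepsilon\zeta/6$.

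Since $m_{l+1}\le m_l$ for $l\ge1$, the work is at most

$$6T\Big[(m_0+m_L)|A|+2\sum_{l=1}^{L-1}m_l|P_l|\Big],$$

with $m_0$ omitted if $L=1$. By (8), the coefficient of $|A|$ in the bracket is $O(L\ell\sqrt{r+1}/(a\delta))$. This gives (9). If $a=1$, then $L=1$ and $m_1=O(\ell/\delta)$. ∎

*Proof of Theorem 1.* We first fix some covers. Consider each round $a\le1/2$, each level $1\le l<L$ of that round, and each value $T\in[\varepsilon x,8x]$ with $T/3$ a power of two. For each such triple, fix a $(2^{-l}/32)$-cover whose cost is at most $N_r(a,T,2^{-l}/32)+1$. These choices depend only on the problem.

List the exceptional sets of these covers, the sets $\{i:R^q(i)\le8x\}$ for $q\in\mathcal Q$, and the sets $\{i:R^\delta(i)\le(1+2a)x\}$ for the rounds $a$. The list has $O(\lambda^3)$ members. For each member $\mathcal B$, apply (T2) with $\mu=\Pi(\mathcal B)+c\lambda/n$ and a large constant $c$. With probability at least $1-\zeta/10$, every listed set $\mathcal B$ then contains

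$$O\big(\lambda(1+\Pi(\mathcal B)/\gamma)\big)\tag{10}$$

sampled configurations.

There are at most $1+\log_2(1/\varepsilon)\le1/\varepsilon$ rounds. Hence, with probability at least $1-\zeta$, Lemma 5 and (10) hold, as do the conclusions of Lemmas 7 and 8 in every round where we apply them. Assume this from now on.

*Correctness.* Write $\mu_i=R_{\tau_i}(i)$, and let $\mu^*\le x$ be its minimum over the output of Screen. In round $a$, every estimate has error at most $aT/32$. A minimizer is therefore never removed, and every configuration kept satisfies

$$R^\delta(i)\le\mu_i\le\mu^*+aT/8\le(1+a)x.\tag{11}$$

The last round has $a<2\varepsilon$. The returned configuration thus satisfies $R^\delta(i)\le\mu^*+aT/16\le(1+\varepsilon)x$.

*Work.* Since $F_q(8x)\ge\gamma$, (10) gives $n_q=O(\lambda F_q(8x)/\gamma)$. Also, $|A|\le n_\delta$. Screen and the round $a=1$ therefore cost $O(\ell\lambda^2)$ times the first two terms of (4).

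Consider a round $a\le1/2$. By Lemma 5(b), and by (11) for the preceding round, every member of $A$ is a contender for $(a,T)$. In particular, (10) gives

$$|A|=O\big(\lambda F_\delta((1+2a)x)/\gamma\big).$$

This bounds the first term of (9).

For the second term, suppose first that $T<\varepsilon x$. Then $T\sum_l2^{-l}|P_l|\le ax|A|$, and the same bound applies.

If $T\ge\varepsilon x$, Lemma 7 with the fixed covers, together with (10), gives

$$|P_l|=O\big(\lambda(1+N_r(a,T,2^{-l}/32))\big).$$

Since $N_r$ is nonincreasing in $\rho$,

$$2^{-l}N_r(a,T,2^{-l}/32)\le64\int_{2^{-l}/64}^{2^{-l}/32}N_r(a,T,\rho)\,d\rho.$$

Summing over $l$ and using $T\le8x$ and $D_r(a)\ge1$, we get $T\sum_l2^{-l}|P_l|=O(\lambda xD_r(a))$.

In both cases, the round costs $O(\ell\lambda^2)$ times the expression in braces in (4). There are $O(\lambda)$ rounds, and $\ell=O(\lambda+\log(1/\gamma))$. This proves (4) with the stated factor. Bound (5) follows because every value of $F$ in (4) is at most $f$, and $D_r(a)\le D_r$. ∎

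# B Proofs of the Lower Bounds

*Proof of Theorem 3.* We construct one problem for each term. In each, a $\gamma$-fraction of the configurations is *good*, and only these are optimal. Adding an irrelevant continuous coordinate to configurations and instances makes all sampled objects distinct. We stop the procedure when its work reaches $W$.

**Problem 1.** Good configurations always take time $x$, and the others never finish. There is one contending profile, so the problem belongs to the class.

Compare the execution with one in which no run ever finishes. In the latter, at most $W/x$ configurations have a run that reaches time $x$, and at most one is returned. That execution is independent of which configurations are good. The real procedure can succeed only if one of these configurations is good, which has probability at most $\gamma(W/x+1)$. Since $\gamma\le1/2$, it needs work $x/(10\gamma)$.

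**A common form for Problems 2 and 3.** A configuration is either *live* or never finishes. Instances have three types, on which a live configuration behaves as follows.

| Type | Probability | Runtime |
|---|---|---|
| easy | $1-4\delta$ | $\delta h$ |
| slow | $2\delta$ | $2h$ |
| informative | $2\delta$ | $(1+Z(i,j))h$, where $Z(i,j)\in\{0,1\}$ |

Let $\bar Z_i$ be the mean of $Z(i,\cdot)$ on informative instances. The largest runtime, $2h$, has probability at least $2\delta$, so

$$R^\delta(i)=R^{\delta/2}(i)=\delta h(7-4\delta+2\bar Z_i).$$

Good configurations will be live, with $\bar Z_i$ smaller by $5\varepsilon$ than that of all other live configurations. Choose $h$ so that their capped mean is $x$. Then $h\ge x/(9\delta)$. The other live configurations are worse by $10\varepsilon\delta h>\varepsilon x$, so they are not optimal.

Tell the procedure the type of every instance and which configurations are live. The only information left to obtain from a run is the bit $Z(i,j)$, and reading it costs $h$. Thus at most $Q=9\delta W/x$ bits are read.

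**Problem 2.** Live configurations have mass $f$. A $5\varepsilon$-fraction of the informative instances is marked. We set $Z(i,j)=0$ exactly when $i$ is good and $j$ is marked. There are two live profiles, so $N_0\le2\le\psi$.

Compare with the execution in which every bit is $1$. Given the information supplied to the procedure, that execution is independent of which live configurations are good and which informative instances are marked. The real execution agrees with it until a good configuration is read on a marked instance. The success probability is therefore at most

$$\frac\gamma f+Q\cdot\frac\gamma f\cdot5\varepsilon.$$

This is at most $3/5$ when $Q\le f/(50\varepsilon\gamma)$. The procedure needs work $\Omega(xf/(\varepsilon\delta\gamma))$.

**Problem 3.** Fix $\beta\in[10\varepsilon,1/2]$, and let $k=\lfloor\psi(\beta)\rfloor\ge2$. There are $k$ groups of live configurations, each of mass $\gamma$, so the live mass is at most $f$. One group is good. An informative instance carries $k$ independent bits, one for each group, and $Z(i,j)$ is the bit of the group of $i$. The good group's bit has mean $\beta-5\varepsilon$, and the others have mean $\beta$.

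There are $k$ live profiles, so $N_0\le k\le\psi(\rho)$ for $\rho\le\beta$. Each differs from the profile with all bits zero by at most $1/2$, on a set of measure at most $2\delta\beta$. Hence $N_0\le1$ for $\rho>\beta$, and the problem belongs to the class.

We now use the standard bandit change of measure [18]. Label the groups by a uniformly random permutation, and reveal the label of every live configuration. Let $\mathbb P_g$ be the law of the execution when label $g$ is good, and $\mathbb P_0$ its law when all bits have mean $\beta$. Let $Q_g$ count the distinct bits read from group $g$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le\mathbb E_0[Q_g]\,\frac{25\varepsilon^2}{(\beta-5\varepsilon)(1-\beta+5\varepsilon)}\le\frac{100\varepsilon^2}{\beta}\,\mathbb E_0[Q_g].$$

By Pinsker's and Jensen's inequalities, the success probability averaged over $g$ is at most

$$\frac1k+\sqrt{\frac{50\varepsilon^2Q}{k\beta}}.$$

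This is at most $3/5$ when $Q\le k\beta/(5000\varepsilon^2)$. The procedure needs work $\Omega(x\beta\psi(\beta)/(\varepsilon^2\delta))$.

**Combining the problems.** Let $M=\sup_{10\varepsilon\le\beta\le1/2}\beta\psi(\beta)$. Splitting the integral at $10\varepsilon$ and $1/2$ gives

$$\int_0^1\psi\le\frac{10\varepsilon f}{\gamma}+M\log\frac1{20\varepsilon}+M\le\frac{10\varepsilon f}{\gamma}+M\log\frac1\varepsilon.$$

Choose $\beta$ with $\beta\psi(\beta)\ge M/2$. The hardest of the three problems then gives the theorem. ∎

*Proof of Theorem 4.* The first problem is Problem 3 with $k=1/\gamma$ and $\beta=1/2$, which proves (a).

In the second problem, all groups other than the good one share a single bit of mean $1/2$. No runtime distribution changes. There are now two profiles, so $D_0\le2$. Since $\gamma\le\varepsilon$, bound (5) is $\tilde O(x/(\varepsilon\delta\gamma))$.

A procedure that uses each instance with only one sampled configuration has the same law of execution on both problems. Part (a) therefore applies to it on the second problem as well. ∎

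# C Runtime Bounds for Structured Pools

*Proof of Proposition 2.* (a) For all small $\gamma$, the benchmark lies in a fixed interval $[\underline x,\overline x]\subset(0,\infty)$. Let $\bar R=\min\{R,16\overline x/\delta\}$. For $y\le8x$, replacing $R$ by $\bar R$ does not change the profiles.

Fix $\eta>0$. A bounded, jointly measurable function can be approximated in $L_1(\Pi\times\Gamma)$ by functions that are constant on the cells of a finite product partition. Hence there are nonnegative functions $w_1,\dots,w_k$, independent of $\gamma$, such that

$$e_i=\min_c\mathbb E_\Gamma|\bar R(i,\cdot)-w_c|\qquad\text{satisfies}\qquad\mathbb E_\Pi\,e_i\le\eta.$$

Use the functions $v_c=\min\{1,\delta w_c/(2y)\}$ as $0$-flats. For the minimizing $c$,

$$\mathbb E_\Gamma(\phi_i^y-v_c)^2\le\mathbb E_\Gamma|\phi_i^y-v_c|\le\frac{\delta e_i}{2y}.$$

Thus $N_0(1,y,\rho)\le k+\Pi(e_i>2y\rho)/\gamma$, and the integral over $\rho$ is at most $k+\eta/(2y\gamma)$. It follows that $\gamma D_0\le\gamma k+\eta/(16\underline x)$. Let $\gamma\to0$ and then $\eta\to0$. The work bound follows from (5) as soon as $\gamma D_0\le\varepsilon$.

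For (b) and (c), put $H=f/\gamma\ge1$. Suppose that $N_0(1,y,\rho)\le(B/\rho)^p$ for all $y\le8x$ and $\rho\le1$, where $B,p\ge1$. Since also $N_0\le H$, we have $N_0\le H^{1-1/p}B/\rho$. Splitting the integral at $1/H$ gives

$$D_0\le1+BH^{1-1/p}\log H.\tag{12}$$

(b) The profiles are obtained from the runtimes by a nondecreasing map, so they have pseudodimension at most $d$. Haussler's packing bound [19] states that a $u$-separated subset, in $L_1(\Gamma)$, of such a $[0,1]$-valued class has at most $e(d+1)(2e/u)^d\le(4e^2/u)^d$ members. A maximal separated subset with $u=\rho\delta$ is a $\rho$-cover. Apply (12) with $B=4e^2/\delta$ and $p=d$. The exponent $1-1/d$ arises in the same way as for spanning trees with low crossing number [20].

(c) Divide $[0,1]^d$ into at most $(3\Lambda/\sqrt\rho)^d$ cubes of side at most $u=\sqrt{\rho/3}/\Lambda$. Two contenders in the same cube satisfy

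$$|\phi_i^y-\phi_{i'}^y|\le\Lambda u\max\{\phi_i^y,\phi_{i'}^y\}.$$

By (2), their mean squared difference is at most $3\Lambda^2u^2\delta=\rho\delta$. Choose one contender from each cube that contains one, and apply (12) with $B=9\Lambda^2$ and $p=d/2$.

(d) In the first case, a contender has $R(i,j)\le2y/\delta$, so its profile is a multiple of $R(i,\cdot)$. In the second, every profile is a linear combination of the indicators of the $r$ types. In both cases, a single $r$-flat contains all the contending profiles. ∎

# D High-Probability Tail Bounds

**(T1) Relative deviations** (Vapnik–Chervonenkis; see [21] for proofs of both directions). Let $\hat P$ be the empirical measure of $m$ independent draws from $P$. Let a class of sets have at most $\mathbb S$ traces on any $2m$ points, and put $\xi=2\sqrt{\log(4\mathbb S/\beta)/m}$. With probability at least $1-2\beta$, every set $B$ in the class satisfies

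$$P(B)-\hat P(B)\le\xi\sqrt{P(B)}\qquad\text{and}\qquad\hat P(B)-P(B)\le\xi\sqrt{\hat P(B)}.$$

Consequently, $|\sqrt{P(B)}-\sqrt{\hat P(B)}|\le\xi$ and $P(B)\le2\hat P(B)+2\xi^2$.

**(T2) Chernoff bound.** The average of $m$ independent $[0,1]$-valued variables with means at most $\mu$ exceeds $2\mu$ with probability at most $e^{-m\mu/3}$.

**(T3) Bernstein inequality.** Let $Y_1,\dots,Y_m$ be independent and centered, with $|Y_k|\le b$ and total variance at most $v$. Then, for $t>0$,

$$\Pr\Big(\Big|\sum_kY_k\Big|\ge t\Big)\le2\exp\left(-\frac{t^2}{2(v+bt/3)}\right).$$
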